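# When Coupled Constraints Slow Down Quadcopter MPC: A Classification and Sharp Settling-Time Ratios for Large Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a less conservative thrust constraint makes model predictive control (MPC) of a quadcopter converge faster. We consider the outer loop of Izadi et al. with a constant thrust margin, started at rest with a large position error, and study its settling time to leading order. For a fixed horizon, we characterize the convex constraint sets for which every tuning without cross-axis weights attains the minimum time. Among sets symmetric in each axis, they are exactly the Hanner polytopes. No such set inside the thrust ball, symmetric or not, has more worst-direction authority than the decoupled cube. For the dodecahedron, the worst slowdown over these tunings and all horizons is exactly the golden ratio. If cross-axis weights are allowed, the worst slowdown at a fixed horizon is at least $4^{1/3}$ for every origin-symmetric set, and is $\sqrt3$ for the ball.

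## I. INTRODUCTION

Quadcopters used for inspection, delivery and rescue must often remove a large position error with limited thrust. MPC suits this task because it treats the thrust limit explicitly. The designer must still decide which convex set represents that limit in the optimization problem.

Recent cascade designs have made this set progressively larger. In [1], the acceleration error is confined to a fixed cube. In [2], the cube varies in time, and global stability of the outer loop follows from the cubic terminal cost of [3]. Izadi et al. [4] replace the cube by a dodecahedron, which couples the three axes. They report faster convergence in simulation and remark that more facets improve performance further. The later design [5] uses a cube with different costs. The guarantees in these works concern feasibility and stability, and do not compare convergence times.

A larger set cannot raise the optimal value of an MPC problem. It does, however, let one axis take thrust from another. In [4, Table I], coupling reduces the vertical root mean square error from 1.75 m to 1.12 m, but raises the error along $y$ from 0.07 m to 0.36 m.

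We therefore ask for which sets coupling can delay settling, and by how much. We treat a constant thrust margin and large errors starting from rest.

- Theorem 2 classifies the sets for which no tuning without cross-axis weights causes a delay at a fixed horizon.
- Theorem 3 gives, for such tunings, the exact worst delay for the dodecahedron, and the exact weights that avoid any delay at a fixed horizon.
- Theorem 4 shows that with cross-axis weights every origin-symmetric set suffers a delay. At a fixed horizon, the ball has the least worst-case delay among these sets in every dimension that admits a Hadamard matrix.

The closest mathematical work concerns gradient flows of seminorms. Bungert et al. [6] bound the extinction time of such a flow below by a dual norm, with equality under a condition on polytope faces introduced in [7]. A strict form of that condition defines perfectly centered polytopes [8]. The sufficiency part of our Lemma 2 follows [6]. These results concern one fixed inner product, whereas ours range over all tunings, and several of our upper bounds are uniform in the horizon. To our knowledge, Theorems 2–4 are new. Other borrowed ideas are credited where they are used.

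## II. PRELIMINARIES

The Euclidean norm and unit ball of $\mathbb R^n$ are $|\cdot|$ and $\mathbb B$. The unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. We write $\Phi=(1+\sqrt5)/2$ and $\varphi=1/\Phi$, so that $\varphi+\varphi^2=1$.

Throughout, $U\subset\mathbb R^n$ is compact and convex with the origin in its interior. Its gauge is $\|z\|_U=\min\{t\ge0: z\in tU\}$. Extreme points count as faces. The set $U$ is *unconditional* if it is invariant under a sign change of any coordinate.

A *Hanner polytope* [9] is here a set built from symmetric intervals on the coordinate axes by two operations, applied to sets that use disjoint coordinates. They are the Cartesian product and the convex hull of the union. The resulting gauge is, respectively, the maximum or the sum of the two gauges.

For $M\succ0$, let $\langle z,u\rangle_M=z^\top Mu$, with norm $|\cdot|_M$, and let $H(z)=\max_{u\in U}\langle z,u\rangle_M$. The gradient flow of $H$ is

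$$\dot z=-u,\qquad u\in\operatorname*{arg\,max}_{w\in U}\langle z,w\rangle_M. \tag{1}$$

**Theorem 1** ([10]; see [6, Theorems 4.1 and 4.2]). *For each $z(0)=z_0$, (1) has a unique Lipschitz solution. For almost every $t$, $u(t)$ is the maximizer of least $M$-norm, and $\frac{d}{dt}H(z)=-|u|_M^2$.*

Since $\frac{d}{dt}|z|_M=-H(z)/|z|_M$, the solution reaches zero at a finite time $\tau_M(z_0)$. Since $u\in U$, we have $\tau_M(z_0)\ge\|z_0\|_U$.

## III. DYNAMICS AND PROBLEM FORMULATION

The outer-loop model of [4], with $n$ axes ($n=3$ for the quadcopter), is

$$\dot{\tilde p}=\tilde v,\qquad \dot{\tilde v}=-D\tilde v+a_d,\qquad \gamma\dot a_d=\eta-a_d,\qquad \gamma\dot\eta=u-\eta,$$

where $D\succ0$ is diagonal and $\gamma>0$. Define

$$q=-(D\tilde p+\tilde v+\gamma a_d+\gamma\eta),\qquad y=(\tilde v,a_d,\eta).$$

Then $\dot q=-u$. With $x=(q,y)$ and sampling period $h$, the sampled model $x^+=Ax+Bu$ reads

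$$q^+=q-hu,\qquad y^+=A_sy+B_su, \tag{2}$$

where $A_s$ is Schur stable.

We assume that the thrust margin $\rho$ of [4] is constant, as it is for a hovering or constant-velocity reference. The constraints are then $u,a_d,\eta\in U$ for a fixed $U\subset\rho\mathbb B$. The initial state is $(q_0,0)$, a position error at rest. The updates of $a_d$ and $\eta$ are convex combinations of $a_d,\eta,u$, so only the input constraint is needed. The controller applies the first input of

$$\min_{u_0,\dots,u_{N-1}\in U}\ \sum_{i=0}^{N-1}\ell(x_i,u_i)+V(x_N), \tag{3}$$

where

$$\ell(x,u)=x^\top Qx+u^\top Ru,\qquad V(x)=x^\top Px+(x^\top M_cx)^{3/2}.$$

A *tuning* is a choice of $Q,R,P,M_c\succ0$ with $A^\top M_cA\preceq M_c$ and

$$\min_{u\in U}\{\ell(x,u)+V(Ax+Bu)\}\le V(x)\quad\text{for all }x. \tag{4}$$

The $(q,q)$ block of $M_c-A^\top M_cA\succeq0$ vanishes, so its off-diagonal block vanishes too. As $I-A_s$ is invertible, $M_c=\operatorname{diag}(M,M_s)$. A tuning is *axis-wise* if none of its matrices links different axes. In that case $M=\operatorname{diag}(m_1,\dots,m_n)$.

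Every $M\succ0$ occurs in a tuning, up to a positive factor. Indeed, take any such $M_c$ and a centered cube inside $U$. By [3], as stated in [4, Theorem 1], there is a linear feedback saturated to that cube along which a function $x^\top M_qx+\lambda(x^\top M_cx)^{3/2}$ decreases by at least $|x|^2$. A large multiple of this function satisfies (4). The construction is axis-wise when its data are.

Fix $\varepsilon>0$. The *settling time* $\mathcal T_N(q_0)$ is the first sampling time from which $|x_k|\le\varepsilon$ holds forever. Because $q_0-q_k\in khU$, no controller settles before $\|q_0\|_U-O(1)$. Applying the constant input $q_0/\|q_0\|_U$ and then a stabilizing controller attains $\|q_0\|_U+O(1)$. We therefore define the *slowdowns*

$$\Gamma=\limsup_{|q_0|\to\infty}\frac{\mathcal T_N(q_0)}{\|q_0\|_U},\qquad 
\bar\Gamma=\limsup_{|q_0|\to\infty}\ \sup_{N\ge1}\frac{\mathcal T_N(q_0)}{\|q_0\|_U}.$$

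The first uses a fixed horizon. The second also covers horizons that grow with the error. Clearly $1\le\Gamma\le\bar\Gamma$.

**Problem 1.** Determine the sets $U$ for which $\Gamma=1$ under every axis-wise tuning. We call such sets *tuning-proof*.

**Problem 2.** Determine the worst slowdown for the dodecahedron of [4] and for the ball that it approximates.

## IV. METHODOLOGY

We scale time and error by the same large factor, as in the fluid limits of queueing theory [11].

An input $u\in U$ is *efficient at $z$* if two conditions hold. First, $u_i=0$ whenever $z_i=0$. Second, $u$ maximizes $\psi^\top u$ over $U$ for some $\psi$ with $\operatorname{sign}\psi_i=\operatorname{sign}z_i$ for all $i$. A Lipschitz path is *efficient* if $-\dot z$ is efficient at $z$ almost everywhere.

**Lemma 1.** *Fix a tuning. Let $L\to\infty$ along a sequence, with $q_0/L\to z_0$ and arbitrary horizons $N=N(L)$. Along a subsequence, $q(Lt)/L$ converges locally uniformly to a Lipschitz path $z$, and $\mathcal T_N(q_0)/L$ converges to the first time at which $z$ vanishes. Moreover:*

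*(a) If $N$ is fixed, $z$ solves (1).*

*(b) If $U$ is unconditional and the tuning is axis-wise, $z$ is efficient.*

*Proof.* See Appendix A.

For fixed $N$ it follows that $\mathcal T_N(Lz_0)/L\to\tau_M(z_0)$, and that

$$\Gamma=\Gamma(U,M)=\sup_{z_0\ne0}\frac{\tau_M(z_0)}{\|z_0\|_U}. \tag{5}$$

Thus no fixed increase of the horizon changes $\Gamma$. Neither does scaling $U$ or $M$.

The *foot* of a face is the point of least $M$-norm in its affine hull.

**Lemma 2.** *If $\Gamma(U,M)=1$, then every face contains its foot $f$, and $H(f)=|f|_M^2$. Conversely, if $U$ is a polytope and every face contains its foot, then $\Gamma(U,M)=1$.*

*Proof.* See Appendix B.

Our lower bounds use widely separated weights, which serve the axes in order of priority.

**Lemma 3.** *Let $U=-U$ and $M=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})$. Let $z$ be a locally uniform limit of the solutions of (1) from $z_0$, along a sequence $\epsilon\to0$. There are times $0=t_0\le\dots\le t_n$ such that on $[t_{i-1},t_i]$ the coordinates $z_1,\dots,z_{i-1}$ vanish and $|z_i|$ decreases to zero at rate*

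$$\sigma_i=\max\{u_i:u\in U,\ u_1=\dots=u_{i-1}=0\}.$$

*In particular, $\liminf\tau_M(z_0)\ge t_n$ along that sequence.*

*Proof.* See Appendix C.

## V. TUNING-PROOF CONSTRAINTS

A point $b$ of an affine subspace is *basic* if no other point of that subspace has its support contained in the support of $b$. The next theorem solves Problem 1.

**Theorem 2.** *Consider the setting of Section III.*

*(i) $U$ is tuning-proof if and only if it is a polytope in which every face contains all basic points of its affine hull.*

*(ii) If $U$ is tuning-proof and $r\mathbb B\subset U\subset\rho\mathbb B$, then $r\le\rho/\sqrt n$.*

*(iii) An unconditional $U$ is tuning-proof if and only if it is a Hanner polytope. In that case $\bar\Gamma=1$ for every axis-wise tuning.*

*Proof.* See Appendix D.

The inscribed cube attains equality in (ii). Hence every set in the thrust ball that improves on the cube's worst-direction authority has $\Gamma>1$ for some axis-wise tuning.

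**Remark 1.** Whenever $\Gamma(U,M)>1$, a more conservative set settles faster from some direction. Take $z_0\in\partial U$ with $\tau_M(z_0)>1$, and let $U'=\operatorname{conv}(\{z_0\}\cup\delta\mathbb B)\subset U$. For small $\delta$, the flow for $U'$ is $(1-t)z_0$, which arrives at time 1. A tuning for $U'$ is also a tuning for $U$, so both controllers can use identical costs.

**Remark 2.** Some coupled constraints are tuning-proof, for example the octahedron. So is the tetrahedron with vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$, which is not unconditional. The basic points of its edges and facets are its edge midpoints $\pm e_i$.

## VI. SHARP SLOWDOWN BOUNDS

### A. The dodecahedron

Choose units with $\rho=\sqrt3$. The set used in [4] is

$$\mathcal D=\{u:\ \varphi^2|u_i|+\varphi|u_j|\le1\ \text{ for }(i,j)=(1,2),(2,3),(3,1)\}.$$

Up to signs, its vertices are $\mathbf 1$ and

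$$w_1=(\Phi,\varphi,0),\qquad w_2=(0,\Phi,\varphi),\qquad w_3=(\varphi,0,\Phi).$$

The *decoupled controller* consists of three copies of (3) with $n=1$ and $U=[-1,1]$, as in [2].

**Theorem 3.** *In the setting of Section III, let $U=\mathcal D$ and let the tuning be axis-wise.*

*(i) $\Gamma=1$ if and only if*

$$m_k\le\min\{\varphi m_i+\Phi m_j,\ \Phi^3m_j\} \tag{6}$$

*for every cyclic permutation $(i,j,k)$ of $(1,2,3)$. This holds whenever $\max_i m_i\le\sqrt5\,\min_i m_i$.*

*(ii) Always $\bar\Gamma\le\Phi$, and the supremum of $\Gamma$ over axis-wise tunings equals $\Phi$.*

*(iii) As $|q_0|\to\infty$, all limit points of the ratio of coupled to decoupled settling time lie in $[1/\Phi,\Phi]$, whatever the horizons. Neither endpoint can be improved for any fixed horizon.*

*Proof.* See Appendix E.

The dodecahedron can therefore lose as large a factor as it can gain. Condition (6) excludes any loss at a fixed horizon, and it can always be met because the designer chooses $M$.

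### B. The ball and cross-axis weights

Let $\Delta_n$ be the largest determinant of an $n\times n$ matrix with entries $\pm1$. Then $\Delta_3=4$, and $\Delta_n=n^{n/2}$ when a Hadamard matrix of order $n$ exists.

**Theorem 4.** *Consider the setting of Section III.*

*(i) For $U=\rho\mathbb B$, the supremum of $\Gamma$ is $\sqrt n$, both over axis-wise tunings and over all tunings. For axis-wise tunings, $\bar\Gamma\le\sqrt n$.*

*(ii) Every $U=-U$ satisfies*

$$\sup_{M\succ0}\Gamma(U,M)\ge\Delta_n^{1/n}.$$

*Hence, if a Hadamard matrix of order $n$ exists, the ball minimizes this supremum among origin-symmetric sets.*

*Proof.* See Appendix F.

For $n=2$, the geometric inequality behind (ii) corresponds to Joly's lower bound $\sqrt2$ for the rectangular constant of a normed plane [12]. For $n=3$, the best worst-case slowdown of an origin-symmetric set lies between $4^{1/3}\approx1.587$ and $\sqrt3\approx1.732$.

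## VII. CASE STUDY

This section solves (1) exactly for $U=\mathcal D$, $z_0=\mathbf 1$ and an emphasized altitude weight, $M=\operatorname{diag}(1,1,m)$ with $m>\sqrt5$. The minimum time and the decoupled time both equal 1 after scaling. Put

$$t_*=\varphi\,\frac{m-\sqrt5}{m-\varphi^3}.$$

The flow has three phases.

1. The input is $w_3$ while $\langle z,w_3-\mathbf 1\rangle_M=\varphi(m-\sqrt5)-(m-\varphi^3)t$ is positive, that is, until $t_*$.
2. The input is then $\mathbf 1$, and $z=t_*(1,\Phi,0)+s\mathbf 1$ with $s$ falling from $1-\Phi t_*$ to 0. Here $\langle z,w_3-\mathbf 1\rangle_M$ keeps decreasing. The corresponding products for $w_1$ and $w_2$ are $s(\varphi^3-m)$ and $-s\varphi^2(1+m)$, so $\mathbf 1$ is a maximizer.
3. The point $t_*(1,\Phi,0)$ is a multiple of the foot of a facet. It moves straight to zero in time $(1+\varphi^2)t_*$.

The total is

$$\tau_M(\mathbf 1)=1+2\varphi^3\,\frac{m-\sqrt5}{m-\varphi^3}.$$

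**Table I.** Limiting ratio of coupled to decoupled settling time.

| Direction of $q_0$ | $m=\sqrt5$ | $m=3$ | $m=5$ | $m=10$ |
|---|---|---|---|---|
| $(1,1,1)$ | 1.00 | 1.13 | 1.27 | 1.38 |
| $(0,0,1)$ | 0.62 | 0.62 | 0.62 | 0.62 |

Moderate weights thus already cause a substantial delay, and the constant $\sqrt5$ in Theorem 3 is sharp. The delay arises because $w_3$ gives no thrust to the second axis. This is also the axis whose error grows most in [4, Table I], although that simulation lies outside our assumptions.

## VIII. CONCLUSIONS AND FUTURE WORK

For large errors from rest and a constant thrust margin, we have classified the constraints under which every axis-wise tuning of the fixed-horizon outer-loop MPC is asymptotically time-optimal. The dodecahedron is not among them. Its worst axis-wise slowdown is the golden ratio, and condition (6) removes the slowdown at a fixed horizon.

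The analysis does not cover the attitude loop or decreasing thrust margins, for which the constraints on $a_d$ and $\eta$ can become active. Whether the ball is also optimal in Theorem 4 for $n=3$ remains open.

## APPENDIX A: PROOF OF LEMMA 1

Let $J_N$ be the optimal value of (3), with $J_0=V$. These functions are convex. By (4) and dynamic programming,

$$x^\top Qx\le J_N(x)\le J_{N-1}(x)\le V(x).$$

On trajectories starting with $y=0$, $y$ is uniformly bounded. Constants below are independent of $L$ and $N$.

*Step 1: a linear settling bound.* Put $j_i=J_N(x_i)$ along the closed loop, or $j_i=J_{N-i}(x_i)$ along an optimal prediction. In both cases $j_{i+1}\le j_i-x_i^\top Qx_i$.

Since $V$ grows cubically, there is $c>0$ such that $x^\top Qx\ge3cV(x)^{2/3}$ whenever $V(x)\ge\lambda_{\min}(Q)\varepsilon^2$. So $j_i^{1/3}$ falls by at least $c$ per step until $j_i<\lambda_{\min}(Q)\varepsilon^2$. Hence $|x_i|\le\varepsilon$ for all $i\ge C(1+|x_0|)$.

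*Step 2: the limit path.* The paths $q(Lt)/L$ have derivatives in $-U$. A subsequence therefore converges locally uniformly, with weak-* convergence of the derivatives, and $-\dot z\in U$.

If $z(t)\ne0$, then $\liminf\mathcal T_N/L\ge t$. If $z(t)=0$, the state at time $Lt$ is $o(L)$, and Step 1 gives $\limsup\mathcal T_N/L\le t$. This proves the claim about settling times.

*Step 3: the limit cost.* The convex functions $F_L(x)=L^{-3}J_{N-1}(Lx)$ are locally uniformly bounded. A further subsequence converges locally uniformly to a convex function $F$ [13, Theorem 10.9].

Fix $q$ and an optimal prediction $(x_i,u_i)$ of length $N-1$ from $(Lq,0)$. Let $k$ be the first index with $|x_k|\le\varepsilon$, or $k=N-1$ if there is none. By Step 1, $k=O(L)$, and so $x_i=O(L)$ for $i\le k$. For $\delta=(\delta_q,\delta_y)$ with $|\delta|\le1$, define

$$G(\delta)=\sum_{i<k}\ell(x_i+LA^i\delta,u_i)+V(x_k+LA^k\delta).$$

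Reusing the first $k$ inputs gives $J_{N-1}((Lq,0)+L\delta)\le G(\delta)$. The choice of $k$ gives $J_{N-1}(Lq,0)\ge G(0)-O(1)$.

The gradient and Hessian of $G$ are $O(L^3)$. Moreover, $\nabla_{\delta_y}G(0)=O(L^2)$, because the powers of $A_s$ are summable, $y_k$ is bounded and $M_c$ is block diagonal. Dividing by $L^3$ and passing to the limit gives a vector $\psi$ with

$$F((q,0)+\delta)\le F(q,0)+\psi^\top\delta_q+C|\delta|^2.$$

Since $F$ is convex, it is differentiable at $(q,0)$. Its gradient there is $(\nabla W(q),0)$, where $W(q)=F(q,0)$.

*Step 4: the limit input.* The applied input $u_k$ minimizes $u^\top Ru+J_{N-1}(Ax_k+Bu)$ over $U$. It therefore minimizes $(2Ru_k+B^\top g_k)^\top u$ for some $g_k\in\partial J_{N-1}(x_{k+1})$.

Take $k=\lfloor Lt/h\rfloor$. Then $g_k/L^2\in\partial F_L(x_{k+1}/L)$ and $x_{k+1}/L\to(z(t),0)$. Subgradients of convergent convex functions, taken at convergent points, approach the subdifferential of the limit [13, Theorem 24.5]. Hence $g_k/L^2\to(\nabla W(z(t)),0)$. By (2),

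$$\nabla W(z(t))^\top u_k\to\max_{u\in U}\nabla W(z(t))^\top u.$$

Integrating in $t$ and using weak-* convergence shows that $-\dot z$ attains this maximum almost everywhere.

*Step 5: part (a).* For fixed $N$, all states predicted from $(Lq,0)$ equal $(Lq,0)+O(1)$. Thus $W(q)=|q|_M^3$, and Step 4 gives (1).

*Step 6: part (b).* Here $W$ is even in each coordinate, so $\partial_iW(q)=0$ if $q_i=0$.

Suppose $q_i\ne0$. In an optimal prediction from $(Lq,0)$, set all states and inputs of axis $i$ to zero. The result is feasible from $(L(q-q_ie_i),0)$, and no cost term increases. In the original prediction, the $i$th component of $q$ has size at least $L|q_i|/2$ during the first $c'L$ steps, for some $c'>0$.

If $N-1\ge c'L$, the stage cost falls by at least a positive multiple of $L^3$. Otherwise the terminal cost does, since $(a+b)^{3/2}\ge a^{3/2}+b^{3/2}$. By convexity,

$$q_i\,\partial_iW(q)\ge W(q)-W(q-q_ie_i)>0.$$

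Finally, $\dot z_i=0$ almost everywhere on $\{z_i=0\}$. So $z$ is efficient, with $\psi=\nabla W(z)$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Inner products and orthogonality refer to $M$. The face $U$ itself has foot 0.

*Necessity.* Let $f$ be the point of least norm in a proper face $G$. The flow from $f$ arrives at time 1, so $f=\int_0^1u\,dt$. Since $G$ is a face, $u(t)\in G$ almost everywhere.

On $G$ we have $\langle f,\cdot\rangle_M\ge|f|_M^2$. The mean of $\langle f,u(t)\rangle_M$ is $|f|_M^2$, so $\langle f,u(t)\rangle_M=|f|_M^2$ almost everywhere. Letting $t\to0$ in $H(z(t))=\langle z(t),u(t)\rangle_M$ gives $H(f)=|f|_M^2$. Thus $\langle f,\cdot\rangle_M$ is constant on $G$, and $f$ is the foot.

*Sufficiency.* Let $f$ be the foot of a proper face, and let $G$ be the smallest face containing $f$. Then $f$ is also the foot of $G$.

For each face $G'\supset G$ of one higher dimension, let $e$ be the unit vector parallel to $G'$, orthogonal to $G$ and pointing into $G'$. The foot of $G'$ is $f-\langle f,e\rangle_Me$. It lies in $G'$, so $\langle f,e\rangle_M\le0$. These vectors $e$ and the directions parallel to $G$ generate the tangent cone of $U$ at $f$. Hence $H(f)=|f|_M^2$.

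By Theorem 1, $u(t)$ is such a foot for almost every $t<\tau_M(z_0)$. As in [6, Theorem 4.5], fix a time $s$ at which (1) holds, and consider

$$g(t)=H(z(t))-\langle z(t),u(s)\rangle_M\ge0.$$

We have $g(s)=0$ and $\dot g=-|u(t)|_M^2+\langle u(t),u(s)\rangle_M\le0$. So $g(t)=0$ for $t\ge s$. Integrating over $s\in[0,t]$ gives

$$tH(z(t))=\langle z(t),z_0-z(t)\rangle_M\le\|z_0\|_U\,H(z(t)).$$

Thus $z(t)\ne0$ implies $t\le\|z_0\|_U$. ∎

## APPENDIX C: PROOF OF LEMMA 3

Write $z^\epsilon$ for the flows. At stage $i$, rescale $M$ so that $m_j=\epsilon^{j-i}$, and put

$$r=|z^\epsilon|_M,\qquad a=\Big(\sum_{j<i}m_j(z_j^\epsilon)^2\Big)^{1/2}.$$

The difference $r^2-a^2$ is bounded on bounded time intervals. The induction hypothesis is that $\epsilon^{1/2}r\to0$ at some times tending to $t_{i-1}$. It holds for $i=1$.

Choose $\kappa>0$ with $\kappa\mathbb B\subset U$. Then

$$-r\dot r=H(z^\epsilon)\ge\kappa|Mz^\epsilon|\ge\kappa\epsilon^{-1/2}a.$$

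For any fixed $\delta>0$, this gives $\dot r\le-c_\delta\epsilon^{-1/2}$ while $a\ge\delta$, with $c_\delta>0$. By the hypothesis, $a$ falls below $\delta$ within time $o(1)$. Hence there are times $s_\epsilon\to t_{i-1}$ with $a(s_\epsilon)\to0$.

By symmetry, assume $z_i(t_{i-1})\ge0$. Let $w$ attain the maximum defining $\sigma_i$. The inequality $\langle z^\epsilon,\dot z^\epsilon+w\rangle_M\le0$ gives

$$\tfrac12\tfrac{d}{dt}a^2+z_i^\epsilon(\dot z_i^\epsilon+\sigma_i)\le O(\epsilon).$$

Integrating from $s_\epsilon$ to any $t>t_{i-1}$ yields

$$\limsup_{\epsilon\to0}\tfrac12a(t)^2+\int_{t_{i-1}}^tz_i(\dot z_i+\sigma_i)\,ds\le0. \tag{7}$$

In particular $a(t)$ is bounded, so $z_j(t)=0$ for $j<i$. It follows that $\dot z_i+\sigma_i\ge0$ almost everywhere after $t_{i-1}$.

Let $t_i\ge t_{i-1}$ be the first zero of $z_i$. Up to $t_i$ the integrand in (7) is nonnegative, so $\dot z_i=-\sigma_i$ there. If $t_i>t_{i-1}$, (7) also gives $r(t_i)\to0$. If $t_i=t_{i-1}$, then $r(s_\epsilon)\to0$. After rescaling $M$, either statement is the hypothesis for stage $i+1$.

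Finally, $z(t)\neq0$ for $t<t_n$, which gives the bound on $\tau_M$. ∎

## APPENDIX D: PROOF OF THEOREM 2

*Part (i).* Let $U$ be tuning-proof and let $p$ be an extreme point. By Lemma 2, $p$ maximizes $\sum_jm_jp_ju_j$ over $U$ for all positive weights. Letting all weights but $m_i$ tend to zero gives

$$p_i>0\ \Rightarrow\ p_i=c_i:=\max_{u\in U}u_i,\qquad p_i<0\ \Rightarrow\ p_i=\min_{u\in U}u_i. \tag{8}$$

So $U$ has finitely many extreme points and is a polytope. By Lemma 2, it remains to prove two facts about an affine subspace $E$.

First, every basic point $b$ is a limit of feet. Use weight $\epsilon\le1$ on the support of $b$ and weight 1 elsewhere. The foot satisfies $|f|_M^2\le\epsilon|b|^2$. It is therefore bounded, and its entries outside that support tend to zero. Since $b$ is basic, $f\to b$.

Second, for diagonal $M$ the foot $f$ is a convex combination of basic points. This is a known property of weighted least squares (compare [14]). To see it, consider the polyhedron

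$$\{u\in E:\ u_if_i\ge0\text{ for all }i,\ \ u_i=0\text{ if }f_i=0\}.$$

A nonzero recession direction $e$ would have $\langle f,e\rangle_M>0$, contradicting the orthogonality of $f$ to the directions of $E$. So this is a polytope containing $f$. Each of its vertices $b$ is basic. Otherwise another $b'\in E$ is supported in the support of $b$, and both points $b\pm t(b'-b)$ belong to the polytope for small $t$.

*Part (ii).* By (8), every vertex satisfies $c^\top p\le|p|^2\le\rho^2$. Hence $c^\top u\le\rho^2$ on $U$.

Let $b_i=\max\{t:te_i\in U\}\le c_i$. Write a facet inequality as $\nu^\top u\le1$, so that $|\nu|\le1/r$. If $\nu_i>0$, the basic point $e_i/\nu_i$ lies in that facet, which gives $\nu_i=1/b_i$.

The point $u^*=r^2(1/b_1,\dots,1/b_n)$ therefore satisfies $\nu^\top u^*\le r^2|\nu|^2\le1$ for every facet. So $u^*\in U$, and

$$nr^2\le c^\top u^*\le\rho^2.$$

*Part (iii), necessity.* The criterion in (i) is invariant under scaling of the axes, so assume $c_i=1$ for all $i$. All vertices then lie in $\{0,\pm1\}^n$.

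Call an index set $S$ *independent* if its indicator vector $\mathbf 1_S$ lies in $U$. Singletons are independent, and so are subsets of independent sets. The set $U$ is the convex hull of the signed indicators of independent sets.

Let $S$ be a minimal dependent set, of size $s$. The valid inequality $\sum_{i\in S}u_i\le s-1$ defines a face containing every $\mathbf 1_{S\setminus\{i\}}$ with $i\in S$. Its affine hull contains the basic point $(s-1)e_i$, which forces $s=2$. Thus the independent sets are those of a graph, whose edges are the dependent pairs.

Suppose this graph has an induced path $i,j,k,l$. The face $u_i+u_j=u_k+u_l=1$ contains $e_i+e_k$, $e_j+e_l$ and $e_i+e_l$. Its affine hull then contains the basic point $e_j+e_k\notin U$, a contradiction. The same obstruction appears in greedy graph coloring [15].

By Seinsche's theorem [16], a graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement. In the first case, $U$ is the product of two complementary coordinate sections. In the second, it is their convex hull. Induction on the graph shows that $U$ is a Hanner polytope.

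*Part (iii), sufficiency.* We claim that if $u$ is efficient at $z\ne0$, then

$$\|z-tu\|_U=\|z\|_U-t\quad\text{for small }t>0.$$

This is clear for an interval, and we proceed by induction on the construction.

For a product, each component of $u$ is efficient for its factor. The gauge of each nonzero component of $z$ falls at rate 1, and a zero component stays zero. So the maximum falls at rate 1.

For a convex hull, the gauges $\lambda_1,\lambda_2$ of the components $u^1,u^2$ sum to 1. If $\lambda_j>0$, then $z^j\neq0$ and $u^j/\lambda_j$ is efficient at $z^j$. So the sum of the gauges falls at rate $\lambda_1+\lambda_2=1$.

Every efficient path thus arrives at time $\|z_0\|_U$, and Lemma 1(b) gives $\bar\Gamma=1$. ∎

## APPENDIX E: PROOF OF THEOREM 3

*Part (i).* We apply Lemma 2. Up to sign changes and cyclic permutations, there are two kinds of edge and one kind of facet.

- The edge joining $(\pm\varphi,0,\Phi)$ always contains its foot $\Phi e_3$.
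- The edge $[\mathbf 1,w_3]$ has direction $e=(-\varphi^2,-1,\varphi)$. It contains its foot exactly when $\langle\mathbf 1,e\rangle_M\le0\le\langle w_3,e\rangle_M$. These conditions read $m_3\le\varphi m_1+\Phi m_2$ and $m_1\le\Phi^3m_3$.
- The facet $\varphi^2u_1+\varphi u_2=1$ meets the plane $u_3=0$ in $[w_1,\Phi e_2]$. Its foot is proportional to $(\varphi^2/m_1,\varphi/m_2,0)$, and lies in this segment exactly when $m_2\le\Phi^3m_1$.

The cyclic permutations of these inequalities are (6). The sufficient condition follows from $\varphi+\Phi=\sqrt5<\Phi^3$.

*Part (ii), upper bound.* For an unconditional set, an efficient input satisfies $u_iz_i\ge0$. Each $|z_i|$ is therefore nonincreasing along an efficient path. By symmetry, assume that $z\ge0$ and that no coordinate vanishes before $z_1$.

While all coordinates are positive, $u\in\operatorname{conv}\{\mathbf 1,w_1,w_2,w_3\}$. When the support of $z$ is $\{2,3\}$, we have $u\in[w_2,\Phi e_3]$. When it is $\{2\}$ or $\{3\}$, the input is $\Phi e_2$ or $\Phi e_3$.

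Let $\zeta=(\varphi^2,\varphi,\varphi)$. Its products with $\mathbf 1,w_1,w_2,w_3,\Phi e_2,\Phi e_3$ are

$$\Phi,\quad 1,\quad 1+\varphi^2,\quad 1+\varphi^3,\quad 1,\quad 1.$$

Hence $\zeta^\top z$ falls at rate at least 1 until arrival, and the maximum of $\zeta^\top u$ over $\mathcal D$ is $\Phi$. The arrival time is at most $\zeta^\top z_0\le\Phi\|z_0\|_{\mathcal D}$. Lemma 1(b) gives $\bar\Gamma\le\Phi$.

*Part (ii), lower bound.* Apply Lemma 3 with $z_0=\mathbf 1$ and the axes ordered $1,3,2$. The first phase lasts $\varphi$ and has inputs $(\Phi,u_2,0)$ with $|u_2|\le\varphi$. The second has input $\Phi e_3$ and also lasts $\varphi$. At its end $z_2\ge1-\varphi^2=\varphi$, so the third lasts at least $\varphi^2$. The total is at least $2\varphi+\varphi^2=\Phi$, whereas $\|\mathbf 1\|_{\mathcal D}=1$.

*Part (iii).* By Theorem 2(iii) with $n=1$, the decoupled settling time is $(1+o(1))\|q_0\|_\infty$, uniformly in the horizons. Also,

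$$\varphi\|q_0\|_\infty\le\|q_0\|_{\mathcal D}\le\|q_0\|_\infty.$$

Together with (ii), this gives the interval. The lower endpoint is attained along the axes, where the input is $\pm\Phi e_i$. The upper endpoint is approached along $\mathbf 1$ by the tunings above. ∎

## APPENDIX F: PROOF OF THEOREM 4

*Part (i).* Take $\rho=1$. On an efficient path with $z\ge0$, the input satisfies $u\ge0$ and $|u|=1$ until arrival. Thus $\mathbf 1^\top u\ge1$, and the arrival time is at most $\mathbf 1^\top z_0\le\sqrt n\,|z_0|$. This bounds $\bar\Gamma$ for axis-wise tunings.

For general $M$, a rotation makes $M$ diagonal and preserves the ball. The flow (1) is then efficient, so (5) gives $\Gamma\le\sqrt n$.

In Lemma 3 with $z_0=\mathbf 1$, the successive inputs are $e_1,\dots,e_n$. The total time is $n=\sqrt n\,|z_0|$, which proves sharpness.

*Part (ii).* Let $\mu$ be the supremum, and assume that it is finite. Call an invertible matrix $\Xi$ with rows $\xi_1,\dots,\xi_n$ *generic* if each $\xi_i$ has a unique maximizer $v_i$ on

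$$U\cap\ker\xi_1\cap\dots\cap\ker\xi_{i-1}.$$

Support functions are differentiable almost everywhere. Choosing the rows one at a time therefore shows that generic matrices are dense. Put $Y=[v_1\ \cdots\ v_n]$. Then $\Xi Y$ is triangular with positive diagonal.

Apply Lemma 3 in the coordinates $\Xi z$. The limit path from $\sum_i\alpha_iv_i$ uses the input $\operatorname{sign}(\alpha_i)v_i$ for time $|\alpha_i|$, for each $i$ in turn. By (5),

$$\|Y^{-1}u\|_1\le\mu\quad\text{for all }u\in U. \tag{9}$$

Comparing volumes in (9) shows that $\delta=\inf|\det Y|$, taken over all generic $\Xi$, is positive.

Let $S$ have entries $\pm1$ and determinant $\Delta_n$. By (9), every row of $SY^{-1}$ is at most $\mu$ on $U$. Take generic matrices $\Xi'\to SY^{-1}$, with associated matrices $Y'$. The diagonal entries of the triangular matrix $\Xi'Y'$ are positive and at most $\mu+o(1)$. Therefore

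$$\delta\le|\det Y'|\le\big(\mu^n+o(1)\big)\frac{|\det Y|}{\Delta_n}.$$

Passing to the limit and taking the infimum over $Y$ gives $\delta\le\mu^n\delta/\Delta_n$. Hence $\mu^n\ge\Delta_n$. ∎
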